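# Selling a Limited Supply to Many Buyers with Unknown Fixed Valuations: The Minimax Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller has $M$ units of a divisible product and $T$ periods in which to sell them. In every period she meets the same population of buyers, of mass at most $n$, whose valuations lie in $[0,1]$ and are unknown to her. She posts a price, may post a quota of at least $Q$ units on that period's sales, and observes exactly how much is sold. How much of the profit of a fully informed seller must she give up?

We answer this question up to a universal constant factor. For all sufficiently large $T$, all $M\le nT$ and all $Q\in[0,\infty]$, the minimax loss is

$$\Theta\Big(\min\{Q,n,M\}+\frac MT\,\ln(2\kappa)\,\ln\ln T\Big),\qquad \kappa=\min\{nT/M,\;T\}.$$

The upper bound is attained by a deterministic algorithm, for every non-increasing demand curve. The lower bound holds for randomized algorithms. Thus the doubly logarithmic loss known for unlimited supply survives a supply constraint. In a large market ($n\ge M$), quotas are essential: the minimax loss is $\Theta(M)$ with prices alone, and $\Theta(M\ln T\ln\ln T/T)$ with prices and arbitrary quotas.

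**Keywords:** *Pricing strategies, limited supply, rationing, minimax regret, search trees, linear programming duality.*

## 1 Introduction

We study how a seller should price a fixed stock when her only information about demand is her own sales history. A limited stock adds two difficulties to the search for a good price.

- Experiments consume stock as well as time. One price that is too low can sell everything, and the value of the lost stock depends on the demand that is still to be learned.
- Even a fully informed seller may need two different prices. Whether a price is useful therefore depends on distant parts of the demand curve.

Belegradek, Kalpakis and Yesha [4] describe a market with several non-strategic buyers per period. The seller posts a price, possibly announces how many units are available, and records the quantity sold. Their algorithms are for the special case of one buyer, where they treat limited supply and a limited sales period by dynamic programming. We return to the market with many buyers, and assume that valuations do not change over time.

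Let $D(p)\le n$ be the demand per period at price $p\in[0,1]$. The seller has $M$ units and $T$ periods. Any quota she announces must be at least $Q$, so $Q=0$ allows arbitrary rationing and $Q=\infty$ allows only prices. Her *loss* is the profit of the best sequence of offers for $D$, minus her own expected profit. Let $ml(n,M,T,Q)$ be the smallest worst-case loss that a pricing algorithm can guarantee. Stock beyond $nT$ cannot be sold, so we assume $M\le nT$.

**Theorem 1.1** *There is an absolute constant $T_0$ such that the following holds for a divisible product. For all $T\ge T_0$, $0<M\le nT$ and $0\le Q\le\infty$,*

$$ml(n,M,T,Q)=\Theta\Big(\min\{Q,n,M\}+\frac MT\ln(2\kappa)\ln\ln T\Big),\qquad\kappa=\min\{nT/M,\,T\},$$

*with absolute implied constants. The upper bound is attained by a deterministic algorithm, and the lower bound holds for randomized algorithms.*

In particular, the loss is always $O(n\ln\ln T)$. Three special cases are shown below.

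| Market | Prices only ($Q=\infty$) | Prices and quotas ($Q=0$) |
|---|---|---|
| $M=\beta nT$, fixed $\beta\in(0,1]$ | $\Theta(n\ln\ln T)$ | $\Theta(n\ln\ln T)$ |
| $M=T$, $\;2\le n\le T$ | $\Theta(n+\ln n\,\ln\ln T)$ | $\Theta(\ln n\,\ln\ln T)$ |
| $M=T$, $\;n\ge T$ | $\Theta(T)$ | $\Theta(\ln T\,\ln\ln T)$ |

For a product sold in whole units, the upper bound remains valid, and so does the lower bound when $M\ge T^2$ (Remark 1).

The closest earlier results concern unlimited supply. For one buyer, Kleinberg and Leighton [10] proved that the minimax loss is $\Theta(\ln\ln T)$. A closely related search problem had been studied by Karp et al. [9]. Dütting, Guruganesh, Schneider and Wang [6] extended the upper bound to all one-sided Lipschitz objectives, and hence to arbitrary demand curves. Together, [6] and [10] give the case $M=nT$ of Theorem 1.1.

Limited supply has mostly been studied with random demand. Gallego and van Ryzin [7] treat a known demand curve. Besbes and Zeevi [5], Babaioff et al. [2], and Badanidiyuru et al. [3] treat an unknown one. In the latter models, sampling noise makes the worst-case loss polynomial. Zhang, Wang and Luo [12] study noisy demand censored by inventory levels that the seller does not choose. Jalota, Sun and Azizan [8] learn a market-clearing price from exact observations, assuming strongly convex costs and a separate quantity target in each period. We know of no earlier polylogarithmic bound for a limited stock and an arbitrary demand curve with exact observations.

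Our algorithm builds on several known ideas. Taking short price steps where an overshoot would be expensive comes from [10] and [6]. Optimistic planning with the initial stock and horizon appears in [2] and, with linear programs, in Agrawal and Devanur [1]. The sufficiency of two prices for an informed seller is classical; see Wilson [11].

The proof adds three arguments. The first bounds the cost of the search for all nearly optimal shadow prices of stock and time at once, so that the seller need not know them. The second uses convexity to deduce that the search fits within the available stock and time, and can be completed to a nearly optimal sales plan. The third shows that scarcity forces order $\ln(2\kappa)$ separate searches, each as costly as the search for one buyer's valuation.

Section 2 defines the model. Section 3 bounds the cost of a price search. Section 4 gives the pricing algorithm and proves the upper bound. Section 5 proves the lower bound, and Section 6 concludes.

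## 2 Preliminaries

A *demand curve* is a non-increasing function $D:[0,1]\to[0,n]$. In period $t\in\{1,\dots,T\}$ the seller makes an *offer* $(p_t,c_t)$, consisting of a price $p_t\in[0,1]$ and a quota $c_t\in[Q,\infty]$. She sells and observes

$$s_t=\min\Big\{D(p_t),\;c_t,\;M-\sum_{u<t}s_u\Big\}.$$

She may also skip a period, in which case $s_t=0$. Her profit is $\sum_t p_ts_t$. A pricing algorithm $\mathcal A$ knows $n,M,T,Q$, and chooses each offer from the earlier sales and its own random bits.

Let $OPT(D)$ be the supremum of the profit over all sequences of offers. We define

$$loss_{\mathcal A}(D)=OPT(D)-\mathbb E\sum_t p_ts_t,\qquad ml(n,M,T,Q)=\inf_{\mathcal A}\sup_D\,loss_{\mathcal A}(D).$$

No run earns more than $OPT(D)$, so the loss of every individual run is non-negative.

From now on we measure quantities and profits in multiples of $M/T$, so that $M=T$. Replacing $D$ by $\min\{D,M\}$ changes no sale. We may therefore assume

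$$M=T\ge16,\qquad 0\le D\le\kappa,\qquad 1\le\kappa\le T.$$

Put $K=\max\{1,\min\{Q,\kappa\}\}$. The seller can implement every quota $c\ge K$: either $c\ge Q$, or $c\ge\kappa$ and the quota has no effect. In these units, Theorem 1.1 says that

$$ml=\Theta\big(K+\ln(2\kappa)\ln\ln T\big).\tag{1}$$

We account for experiments by assigning a value $\lambda$ to a unit of stock and a value $\pi$ to a period. A pair $(\lambda,\pi)$ of non-negative numbers *covers* $D$ if

$$(p-\lambda)D(p)\le\pi\qquad\text{for all }p\in[0,1].$$

The covering pairs form a closed convex set. This set contains $(1,0)$, and increasing either coordinate of a covering pair gives another one. Let

$$V(D)=\min\{T(\lambda+\pi):(\lambda,\pi)\text{ covers }D\}.$$

The *gap* of a sale of $s$ units at price $p$ is

$$g(p,s)=\pi-(p-\lambda)s.$$

**Lemma 2.1** *Suppose that $(\lambda,\pi)$ covers $D$. Then $g(p,s)\ge0$ whenever $0\le s\le D(p)$, and every run against $D$ satisfies*

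$$\sum_t p_ts_t\le T(\lambda+\pi)-\sum_t g(p_t,s_t).$$

*Consequently, $OPT(D)\le V(D)\le T$.*

**Proof:** The gap is affine in $s$, and is non-negative at $s=0$ and at $s=D(p)$. For the inequality, sum the identity $p_ts_t=\pi+\lambda s_t-g(p_t,s_t)$ over all periods and use $\sum_t s_t\le T$. ■

## 3 Bounding the Cost of a Price Search

In this section we ignore the limits on stock and time. A *probe* is an offer $(p,c)$, and it returns the sale $\min\{D(p),c\}$.

First, we describe the search tree. Its nodes are intervals $I=[a,b]\subseteq[0,1]$, called *cells*. For a cell of length $\Delta=b-a$, define

$$c(\Delta)=\max\{K,1/\Delta\},\qquad q=\min\{D(a),c(\Delta)\},\qquad w=q\Delta.$$

We add the subscript $I$ when the cell must be named. A cell is *saturated* if $D(a)\ge c(\Delta)$, and *clear* otherwise. Every subinterval of a clear cell is clear. For a clear cell we have $q=D(a)$, and we also define its *drop*

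$$h=\ln\frac{1+D(a)}{1+D(b)}.$$

The search starts with the root $[0,1]$, and probes its two endpoints with quota $c(1)=K$. A leaf with $w>0$ may then be *split* into two children, as follows.

- **Saturated cell.** Split it at its midpoint. Probe both endpoints and the midpoint with quota $c(\Delta/2)$.
- **Clear cell.** Split it at $p=a+\theta\Delta$, where
$$\theta=\min\Big\{\tfrac12,\sqrt{w/h}\Big\}$$
and $\theta=1/2$ if $h=0$. Probe $p$ without a quota.

By induction, the observed sales tell the seller $q$ for every cell, and whether the cell is clear. For a clear cell they also tell her $D(a)$ and $D(b)$. She can therefore carry out both rules.

For a clear cell with $w>0$ we have $h\le\ln(1+q)\le q$, so

$$h/w\le1/\Delta.\tag{2}$$

It follows that, under either rule, both children have length at least $\Delta^{3/2}/2$.

Second, we measure the progress made by splitting a clear cell. Let

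$$f(x)=\int_0^x\ln\ln(e+u)\,du .$$

This function is convex, $f(x)/x$ is non-decreasing, and $0\le f(x)\le x\ln\ln(e+x)$. Its second derivative $f''(x)=1/\big((e+x)\ln(e+x)\big)$ is decreasing.

The *potential* of a clear cell is $\Phi(I)=w\,f(h/w)$. If $w=0$, then $h=0$, and we set $\Phi(I)=0$. The potential is large when a large drop has been confined to a short interval.

**Lemma 3.1** *There is an absolute constant $A_1$ with the following property. Suppose that a clear cell $I$ with parameters $w>0$, $h$, $\theta$ is split into a left child $L$ and a right child $R$. Let $\gamma_I=\Phi(L)+\Phi(R)-\Phi(I)$. Then $\gamma_I\ge0$, and*

$$w\le A_1\big(\theta w+h_L+\gamma_I\big),\tag{3}$$

$$w+h_L\le A_1\big((1-\theta)w+h_R+\gamma_I\big).\tag{4}$$

**Proof:** We have $w_L=\theta w$, $w_R\le(1-\theta)w$ and $h_L+h_R=h$. Put

$$x=\frac hw,\qquad z=\frac{h_L}{\theta w},\qquad z'=\frac{h_R}{(1-\theta)w},$$

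so that $\theta z+(1-\theta)z'=x$. Since $f(u)/u$ is non-decreasing, $\Phi(R)\ge(1-\theta)wf(z')$. Let $E(u)=f(u)-f(x)-f'(x)(u-x)$, which is non-negative by convexity. Then

$$\gamma_I\ge w\big(\theta E(z)+(1-\theta)E(z')\big)\ge\theta wE(z)\ge0.\tag{5}$$

Choose an absolute constant $x_0\ge16$ such that every $x\ge x_0$ satisfies

$$x^{3/2}f''(x)\ge8,\qquad f'(x^{3/2}/4)-f'(x)\ge\tfrac13 .$$

This is possible because the first expression tends to infinity and the second tends to $\ln(3/2)>1/3$.

If $x\le x_0$, then $\theta\ge x_0^{-1/2}$, $1-\theta\ge1/2$ and $h_L\le x_0w$. Both (3) and (4) follow. Assume now that $x>x_0$, so that $\theta=x^{-1/2}$.

Inequality (3) is immediate if $h_L\ge w$. Otherwise $z<\sqrt x\le x/2$. Since $f''$ is decreasing, Taylor's formula gives $E(z)\ge x^2f''(x)/8$. By (5),

$$\gamma_I\ge w\,x^{3/2}f''(x)/8\ge w,$$

which proves (3).

Since $w\le2(1-\theta)w$, inequality (4) is immediate if $h_L\le h_R$. Otherwise $h_L>h/2$, so $z/2>x^{3/2}/4\ge x$. Hence

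$$E(z)=\int_x^z\big(f'(u)-f'(x)\big)\,du\ge\frac z2\big(f'(z/2)-f'(x)\big)\ge\frac z6 .$$

By (5), $\gamma_I\ge\theta wz/6=h_L/6$, which proves (4). ■

Third, we bound the total gap of a search that splits only promising cells. The splitting rules do not involve $\lambda$ or $\pi$, so the bound applies to every pair that satisfies its hypotheses.

**Theorem 3.2** *There is an absolute constant $A\ge1$ with the following property. Suppose that $(\lambda,\pi)$ covers $D$ and that $\lambda,\pi\le2$. Consider a finite sequence of splits in which every split cell $I$ satisfies*

$$\Delta_I\ge1/T,\qquad w_I>0,\qquad g(a_I,q_I)\le5w_I .$$

*Then the gaps of all probes sum to at most*

$$\Psi:=A\big(K+\ln(2\kappa)\ln\ln T\big).$$

**Proof:** For a split cell, $(a-\lambda)q=\pi-g(a,q)$ lies in $[-5w,2]$. Therefore

$$|p-\lambda|\,q\le\max\{2,5w\}+w\qquad\text{for all }p\in[a,b].\tag{6}$$

Each of the two initial probes has gap at most $2+2K$. We divide the other probes into two groups.

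*Probes in saturated cells.* All ancestors of a saturated cell are saturated, so the cell is dyadic. It satisfies $1/\Delta\le c(\Delta)=q\le\kappa$. Hence $\Delta\ge1/\kappa$ and $w\ge1$.

If the cell is split, then (6) places it inside $[\lambda-6\Delta,\lambda+6\Delta]$. Thus at most 12 saturated cells of each length are split. Each of their probes has gap at most

$$2+6\Delta\,c(\Delta/2)\le14+6K\Delta .$$

Summing over the dyadic lengths $\Delta\ge1/\kappa$ gives $O(K+\ln(2\kappa))$.

*Probes in clear cells.* Suppose that a clear cell is split at $p$, and write $q'=D(p)$. Then

$$g(p,q')-g(a,q)=(a-\lambda)q-(p-\lambda)q'\le(a-\lambda)(q-q').$$

Since $(a-\lambda)(1+q)\le1+\pi\le3$, and $1-u\le\ln(1/u)$ for $u>0$, we obtain

$$g(p,q')\le g(a,q)+3\,\frac{q-q'}{1+q}\le5w+3h_L.\tag{7}$$

Let $\mathcal J$ be the set of leaves of the final tree that have a clear parent, and write $I(J)$ for the parent of $J$. Each probe in the present group is made at the left endpoint of a leaf in $\mathcal J$. Distinct probes correspond to distinct leaves.

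If $J$ is a left child, the gap at its left endpoint is at most $5w_{I(J)}$, and we apply (3). If $J$ is a right child, we apply (7) and (4). In both cases,

$$g(a_J,D(a_J))\le5A_1\big(\Delta_Jq_{I(J)}+h_J+\gamma_{I(J)}\big).\tag{8}$$

We sum the three terms of (8) over $\mathcal J$ separately.

For the first term, let $I$ be a split clear cell and let $p\in I$. If $q_I>K$, then $q_I<1/\Delta_I$, so $w_I<1$. In that case (6) gives $q_I\le6/|p-\lambda|$. The leaves have disjoint interiors, and therefore

$$\sum_{J\in\mathcal J}\Delta_Jq_{I(J)}\le\int_0^1\Big(K+\min\Big\{\kappa,\frac6{|p-\lambda|}\Big\}\Big)dp\le K+12(1+\ln\kappa).$$

For the second term, monotonicity of $D$ gives $\sum_Jh_J\le\ln(1+\kappa)$.

For the third term, each split cell is the parent of at most two leaves, and each $\gamma_I$ is non-negative. The sum of $\gamma_I$ over all split clear cells telescopes, and is at most $\sum_J\Phi(J)$. Every leaf has length at least $T^{-3/2}/2$. By (2),

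$$\sum_{J\in\mathcal J}\gamma_{I(J)}\le2\sum_{J\in\mathcal J}h_J\ln\ln\big(e+2T^{3/2}\big)=O\big(\ln(2\kappa)\ln\ln T\big).$$

Adding these bounds proves the theorem. ■

## 4 Pricing with Limited Supply and a Limited Sales Period

Let $B=2\Psi$. If $B>T$, every algorithm has loss at most $T<2\Psi$. We therefore assume $1\le B\le T$.

The algorithm chooses the next cell to split by solving a linear program over the current leaves:

$$U=\max\Big\{\sum_Iy_I(a_I+2\Delta_I)q_I\;:\;\sum_Iy_I\le T,\quad\sum_Iy_Iq_I\le T,\quad y\ge0\Big\}.\tag{9}$$

Here $y_I$ is the number of periods planned for cell $I$, and $a_I+2\Delta_I$ is an optimistic price. The program always uses the initial stock and horizon.

When the search stops, let $(p_t,s_t)$, $1\le t\le\tau$, be the prices and sales of its probes. Write $S=\sum_{t\le\tau}s_t$ for the stock used and $P=\sum_{t\le\tau}p_ts_t$ for the profit earned. The remaining periods are planned with a second program:

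$$W=\max\Big\{\sum_{t\le\tau}u_tp_ts_t\;:\;\sum_{t\le\tau}u_t\le T-\tau,\quad\sum_{t\le\tau}u_ts_t\le T-S,\quad u\ge0\Big\}.\tag{10}$$

A vertex of either program has at most two positive coordinates. The algorithm is given in Figure 1. All ties are broken by a fixed rule.

```
Search_Then_Sell

BEGIN
  probe the prices 0 and 1 with quota K; the only leaf is [0,1]
  loop
    y ← an optimal vertex of (9)
    I ← a leaf maximizing y_I · w_I
    if y_I · w_I ≤ B then exit the loop
    split I by the rules of Section 3

  u ← an optimal vertex of (10)
  if u has two positive coordinates i, j, with s_i ≤ s_j, then
    repeat the offer of probe i for floor(u_i) periods
    repeat the offer of probe j in all remaining periods
  else if u has one positive coordinate j then
    repeat the offer of probe j in all remaining periods
  else skip the remaining periods
END
```

*Figure 1: The pricing algorithm.*

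We first analyze the search as if stock and time were unlimited. Lemma 4.3 will show that it uses at most half of each, so that it runs identically in the real market.

A cell that is split satisfies $B<y_Iq_I\Delta_I\le T\Delta_I$. Thus $w_I>0$ and $\Delta_I\ge1/T$. Every leaf then has length at least $T^{-3/2}/2$, so the search terminates.

**Lemma 4.1** *At every iteration, $U\ge V(D)$.*

**Proof:** Since $V(D)\le T$, we may assume $U<T$. By linear programming duality, there are $\lambda,\pi\ge0$ such that $T(\lambda+\pi)=U$ and

$$(a_I+2\Delta_I-\lambda)q_I\le\pi\qquad\text{for every leaf }I.$$

In particular, $\pi\le1$. We show that $(\lambda,\pi)$ covers $D$. Only prices $p>\lambda$ need to be checked.

If $I$ is saturated, then $q_I\ge1/\Delta_I$, so $a_I+2\Delta_I-\lambda\le\Delta_I$. Such a leaf contains no price above $\lambda$. If $I$ is clear and $p\in I$ exceeds $\lambda$, then

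$$(p-\lambda)D(p)\le(a_I+2\Delta_I-\lambda)q_I\le\pi .\qquad■$$

The total gap of the probes is the affine function

$$G(\lambda,\pi)=\sum_{t\le\tau}g(p_t,s_t)=\pi\tau+\lambda S-P .$$

**Lemma 4.2** *Suppose that $(\lambda,\pi)$ covers $D$, and let $\delta=T(\lambda+\pi)-V(D)$. Then $G(\lambda,\pi)\le\max\{\Psi,\delta/2\}$.*

**Proof:** Suppose first that $\delta\le B$. Then $T(\lambda+\pi)\le2T$, so $\lambda,\pi\le2$. Consider an iteration in which $I$ is split. All gaps are non-negative, so

$$y_I\,g(a_I,q_I)\le\sum_Jy_J\,g(a_J,q_J)\le T(\lambda+\pi)-U+2\sum_Jy_Jw_J .$$

By Lemma 4.1, $T(\lambda+\pi)-U\le B<y_Iw_I$. At most two coordinates of $y$ are positive, so $\sum_Jy_Jw_J\le2y_Iw_I$. It follows that $g(a_I,q_I)\le5w_I$. Theorem 3.2 now gives $G(\lambda,\pi)\le\Psi$.

Suppose next that $\delta>B$. Let $(\lambda^*,\pi^*)$ attain $V(D)$, and put $\alpha=B/\delta$. The pair

$$(\lambda',\pi')=\alpha(\lambda,\pi)+(1-\alpha)(\lambda^*,\pi^*)$$

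covers $D$ and satisfies $T(\lambda'+\pi')=V(D)+B$. Since $G$ is affine and $G(\lambda^*,\pi^*)\ge0$, the first case gives

$$\alpha\,G(\lambda,\pi)\le G(\lambda',\pi')\le\Psi .$$

Therefore $G(\lambda,\pi)\le\delta\Psi/B=\delta/2$. ■

We now apply Lemma 4.2 to the smallest demand curve that is consistent with the sales history.

**Lemma 4.3** *The search satisfies $\tau\le T/2$ and $S\le T/2$. Moreover, $P+W\ge V(D)-9\Psi$.*

**Proof:** Define

$$D_0(p)=\max\{s_t:\;t\le\tau,\ p_t\ge p\}.$$

The set is non-empty because price 1 was probed. The function $D_0$ is a demand curve, and $s_t\le D_0(p_t)\le D(p_t)$. Hence every probe returns the same sale against $D_0$ as against $D$. The search is deterministic, so it runs identically against both curves. Thus Lemma 4.2 holds for $D_0$, with the same function $G$.

Write $V_0=V(D_0)$. Every pair that covers $D_0$ then satisfies

$$\pi\tau+\lambda S-P\le\Psi+\tfrac12\big(T(\lambda+\pi)-V_0\big).\tag{11}$$

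Letting $\pi\to\infty$ in (11) gives $\tau\le T/2$. Letting $\lambda\to\infty$ gives $S\le T/2$.

Since $T(\lambda+\pi)\ge V_0$, inequality (11) also implies

$$\pi(T-\tau)+\lambda(T-S)\ge V_0-\Psi-P.\tag{12}$$

A non-negative pair covers $D_0$ exactly when $(p_t-\lambda)s_t\le\pi$ for all $t\le\tau$. These are the constraints of the dual of (10), and the left side of (12) is its objective. Hence $W\ge V_0-\Psi-P$.

It remains to compare $V_0$ with $V(D)$. Let $y$ be the last solution of (9), so that $\sum_Iy_Iw_I\le2B$. Every leaf satisfies $q_I\le D_0(a_I)$. For a pair attaining $V_0$, Lemma 2.1 therefore gives $a_Iq_I\le\pi+\lambda q_I$. Together with Lemma 4.1, this yields

$$V_0\ge\sum_Iy_Ia_Iq_I=U-2\sum_Iy_Iw_I\ge V(D)-4B .$$

Since $B=2\Psi$, the lemma follows. ■

**Theorem 4.4** *There is a deterministic pricing algorithm whose loss on every demand curve is at most $9\Psi+2=O(K+\ln(2\kappa)\ln\ln T)$. It solves at most $T$ linear programs, each with at most $T$ variables and two constraints besides non-negativity.*

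**Proof:** The case $B>T$ was handled above. Otherwise we use the algorithm of Figure 1. By Lemma 4.3, its search can be carried out in the real market. The bound $\tau\le T/2$ also bounds the number and size of the programs. We show that the remaining periods earn at least $W-2$.

If $u=0$, then $W=0$. If $u$ has one positive coordinate $j$, the algorithm sells at least $u_js_j$ units at price $p_j$, and so earns at least $W$.

If $u$ has two positive coordinates, both constraints of (10) are tight. Hence

$$s_i\le\frac{T-S}{T-\tau}\le2 .$$

Rounding $u_i$ down therefore costs at most 2. It leaves at least $u_j$ periods and at least $u_js_j$ units, so at least $u_js_j$ units are sold at price $p_j$.

The total profit is at least $P+W-2\ge V(D)-9\Psi-2$. Lemma 2.1 completes the proof. ■

## 5 Bounding the Loss from Below

We prove a lower bound for each of the two terms in (1). In all our constructions the informed seller uses no quotas, so her plans are available for every $Q$.

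First, we show that a seller who cannot ration finely must pay for the risk of selling too much at once.

**Lemma 5.1** *Every pricing algorithm has loss at least $K/256-1/2$ on some demand curve.*

**Proof:** We may assume $K\ge2$, so that $K=\min\{Q,\kappa\}$. Put $X=K/2$ and $\varepsilon=X/T\le1/2$. Let $D_1$ and $D_2$ both equal $1-\varepsilon$ on $(3/4,1]$. On $[0,3/4]$, let $D_1=2$ and $D_2=K$.

Fix the random bits of the algorithm. Its two runs agree until it first posts a price of at most $3/4$. Let $r$ be the number of periods remaining at that moment, including the current one. Set $r=0$ if it never posts such a price.

*Case 1: $r\le X/8$.* Against $D_1$, an informed seller can post $3/4$ in $\lfloor X/2\rfloor$ periods and 1 in the others. This uses at most $T$ units and earns at least $T-X+X/4-1$. The algorithm earns at most

$$(T-r)(1-\varepsilon)+\tfrac32r\le T-X+r .$$

Its loss is at least $X/8-1$.

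*Case 2: $r>X/8$.* Against $D_2$, an informed seller can post $3/4$ in the last period and 1 in the others. This earns at least $T-X/4-1$.

When the algorithm first posts a price of at most $3/4$, its stock is at least $X+r(1-\varepsilon)\ge17X/16$. Both the demand and the quota are at least $2X$. It therefore sells at least $17X/16$ units at that price, and its total profit is at most $T-17X/64$. Its loss is at least $X/64-1$.

For every choice of the random bits, the two losses are non-negative and sum to at least $K/128-1$. Taking expectations proves the lemma. ■

Second, we construct demand curves that contain many independent search problems. Let

$$k=1+\big\lfloor\log_2\min\{\kappa,T^{1/4}\}\big\rfloor .$$

Since $\kappa\le T$, we have $k\ge\max\{1,\tfrac14\log_2\kappa\}\ge\tfrac15\log_2(2\kappa)$.

For $1\le i\le k$, put $p_i(v)=2^{-i}(1+v/4)$. As $v$ ranges over $(0,4]$, this price ranges over $(2^{-i},2^{1-i}]$. For $\zeta\in[0,1]^k$, define

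$$D_\zeta(p_i(v))=\begin{cases}\dfrac1{2p_i(v)},&0<v\le\zeta_i,\\[2mm]2^{i-2},&\zeta_i<v\le4,\end{cases}$$

and let $D_\zeta=2^{k-1}$ on $[0,2^{-k}]$. This is a demand curve with values in $[1/2,\kappa]$.

No period earns more than $1/2$ against $D_\zeta$, and posting price 1 throughout earns $T/2$. Thus $OPT(D_\zeta)=T/2$.

We call a period an *$i$-test* if its price is $p_i(v)$ with $0<v\le2$. An $i$-test with $v>\zeta_i$ earns at most $3/8$.

The seller would lose nothing on these curves by always posting price 1. However, she must also guard against curves on which the demand falls slightly later than at $\zeta_i$. The next lemma shows that this forces her to test prices just above $\zeta_i$.

**Lemma 5.2** *Suppose that an algorithm has loss at most $\Lambda$ on every demand curve. Fix $\zeta$ and $i$, and let $\varepsilon\in[T^{-1/4},1/4]$ be the reciprocal of an integer. In the run against $D_\zeta$, with probability at least $1-60\varepsilon\Lambda$, one of the first $\varepsilon^{-2}$ $i$-tests has $v\in(\zeta_i,\zeta_i+\varepsilon]$.*

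**Proof:** Let $Z$ be the set of prices $p_i(v)$ with $v\in(\zeta_i,\zeta_i+\varepsilon]$. Define a demand curve $D'$ by raising $D_\zeta$ on $Z$ to

$$q^*=\frac1{2p_i(\zeta_i)}\in\big[\tfrac45\,2^{i-1},\,2^{i-1}\big].$$

At the price $p^*=p_i(\zeta_i+\varepsilon)$, we have

$$p^*q^*=\tfrac12+\eta,\qquad\eta=\frac{\varepsilon}{8+2\zeta_i}\in\Big[\frac\varepsilon{10},\frac\varepsilon8\Big].$$

We exhibit a pair $(\lambda,\pi)$ covering $D'$ and an integer $m\ge T/2^i-1$ such that

- (a) $OPT(D')\ge T/2+m\eta\ge T(\lambda+\pi)-\eta$;
- (b) every $i$-test at a price outside $Z$ has gap at least $\eta/3$.

For $i=1$, take $(\lambda,\pi)=(0,\frac12+\eta)$ and $m=T$. Since $q^*\le1$, the stock suffices to post $p^*$ in every period. Both properties follow.

For $i\ge2$, we have $q^*\ge8/5$. Take

$$\lambda=\frac{\eta}{q^*-1/2},\qquad\pi=\frac{1-\lambda}2,\qquad m=\Big\lfloor\frac T{2q^*-1}\Big\rfloor .$$

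The covering condition now reads $pD'(p)-\frac12\le\lambda\big(D'(p)-\frac12\big)$. On $Z$ it holds by the choice of $\lambda$. Elsewhere, its left side is non-positive and its right side is non-negative.

Posting $p^*$ in $m$ periods and 1 in the others uses at most $T$ units and earns $T/2+m\eta$. Since $T(\lambda+\pi)=T/2+T\eta/(2q^*-1)$, this proves (a).

An $i$-test at a price $p\notin Z$ sells at most $1/(2p)$ units, and $1/(2p)\ge2^i/3$. Its gap is affine in the quantity sold. At quantity zero the gap is $\pi\ge\eta/3$. At quantity $1/(2p)$ it is

$$\lambda\Big(\frac1{2p}-\frac12\Big)\ge\frac{\eta}{2^{i-1}}\Big(\frac{2^i}3-\frac12\Big)\ge\frac\eta3 .$$

This proves (b).

Now run the algorithm against $D_\zeta$ and $D'$ with the same random bits. The runs agree until a price in $Z$ is posted. If the event in the lemma fails, there are two possibilities for the run against $D'$.

- It never posts a price in $Z$. It then earns at most $T/2$, and by (a) it loses at least $m\eta$.
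- It makes at least $\varepsilon^{-2}$ $i$-tests outside $Z$. By (a), (b) and Lemma 2.1, it loses at least $\eta(\varepsilon^{-2}/3-1)$.

We have $m\ge T^{3/4}/2-1\ge\varepsilon^{-2}/3-1$. In both cases, the loss is therefore at least

$$\frac{\varepsilon}{10}\Big(\frac1{3\varepsilon^2}-1\Big)\ge\frac1{60\varepsilon}.$$

The loss of a run is non-negative, and its expectation against $D'$ is at most $\Lambda$. Markov's inequality completes the proof. ■

Third, we show that one test can rarely meet this requirement at two widely separated scales. The use of doubly exponential scales follows [10].

**Theorem 5.3** *There are absolute constants $c_0>0$ and $T_0$ such that, for $T\ge T_0$ and every $Q$, every pricing algorithm has worst-case loss at least $c_0\ln(2\kappa)\ln\ln T$.*

**Proof:** Let $\Lambda$ be the worst-case loss of the algorithm. Since $\kappa\le T$, we may assume $\Lambda\le\ln^2T$.

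Let $\varepsilon_1$ be the largest power of $1/2$ not exceeding $1/(240\ln^2T)$, and put $\varepsilon_{j+1}=\varepsilon_j^4$. Let $N$ be the number of indices $j$ with $\varepsilon_j\ge T^{-1/4}$. For large $T$,

$$N\ge\log_4\frac{\ln T}{4\ln(1/\varepsilon_1)}\ge\tfrac12\ln\ln T .$$

Draw $\zeta$ uniformly from $[0,1]^k$, and run the algorithm against $D_\zeta$. Fix $i\le k$ and $j\le N$, and write $\varepsilon=\varepsilon_j$. We claim that

$$\Pr\big[\text{some $i$-test has }v-\zeta_i\in(\varepsilon^4,\varepsilon]\big]\ge\tfrac12 .\tag{13}$$

Let $H_\ell$ be the event that all of the following hold:

- $\zeta_i\le1-\varepsilon$;
- the $\ell$-th $i$-test is the first one with $v\in(\zeta_i,\zeta_i+\varepsilon]$;
- this test has $v\le\zeta_i+\varepsilon^4$.

Condition on the random bits and on all coordinates of $\zeta$ other than $\zeta_i$. The run then depends on $\zeta_i$ only through the comparisons "$v\le\zeta_i$" at its $i$-tests. The outcomes of the first $\ell-1$ comparisons determine whether there is an $\ell$-th $i$-test, and its value $v$. Each sequence of outcomes corresponds to an interval of values of $\zeta_i$, and these intervals are disjoint.

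On $H_\ell$, the interval in question contains $[\zeta_i,\zeta_i+\varepsilon]$. At most $1/\varepsilon$ of the intervals are that long. Within each of them, $H_\ell$ requires $\zeta_i\in[v-\varepsilon^4,v)$ for a fixed $v$. Hence $\Pr[H_\ell]\le\varepsilon^3$.

By Lemma 5.2, with probability at least $3/4$, one of the first $\varepsilon^{-2}$ $i$-tests has $v\in(\zeta_i,\zeta_i+\varepsilon]$. We exclude the event $\zeta_i>1-\varepsilon$ and the events $H_\ell$ for $\ell\le\varepsilon^{-2}$. The remaining probability is at least $3/4-2\varepsilon\ge1/2$, which proves (13).

The intervals $(\varepsilon_{j+1},\varepsilon_j]$ are disjoint, so different pairs $(i,j)$ in (13) refer to different periods. Each such period earns at most $3/8$, and every other period earns at most $1/2$. Since $OPT(D_\zeta)=T/2$, averaging over $\zeta$ gives

$$\Lambda\ge\frac{kN}{16}\ge\frac1{160}\log_2(2\kappa)\ln\ln T .\qquad■$$

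**Proof of Theorem 1.1:** Theorem 4.4 gives the upper bound in (1). The larger of the bounds in Lemma 5.1 and Theorem 5.3 gives the lower bound. To return to the original units, we multiply by $M/T$. The term $K$ becomes $\max\{M/T,\min\{Q,n,M\}\}$, and $M/T$ is absorbed by the second term. ■

**Remark 1 (Whole units).** Suppose that demands and finite quotas must be integers, and that $n$, $M$ and $Q$ are positive integers, with $Q=\infty$ allowed. We use the original units here.

For the upper bound, each quota used by the search is at least one unit. Rounding it up to an integer therefore at most doubles it. This changes only the constants in Theorem 3.2, and the arguments of Section 4 are unaffected.

For the lower bound, take an algorithm for whole units and run it against a divisible curve $D$, reporting each sale rounded down. This reproduces its run against $\lfloor D\rfloor$ until the real stock is exhausted. The unreported sales total at most $T$ units, so the real profit is at least the profit against $\lfloor D\rfloor$ minus $T$. Rounding quotas down also shows that the whole-unit optimum for $\lfloor D\rfloor$ is at least $OPT(D)-T$. The whole-unit minimax loss is therefore at least $ml(n,M,T,Q)-2T$. For $M\ge T^2$ and sufficiently large $T$, this has the order stated in Theorem 1.1.

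## 6 Conclusions

For a divisible product, a fixed demand curve and exact sales data, we determined the minimax loss up to a constant factor. The result holds for all sufficiently long sales periods, uniformly in the market size, the supply and the smallest permitted quota.

The loss has two sources. The first is the amount of stock that the seller is forced to put at risk in one period. The second is a doubly logarithmic search, repeated for each doubling of demand between the average supply per period and the largest possible sale.

Several questions remain open. For whole units with $M<T^2$, we have an upper bound but no matching lower bound. We also do not treat several products that are sold simultaneously from shared resources, or the valuations of [4] that change with time and with the remaining stock.
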